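# Cascading Bandits: The Minimax Value of Adaptive Content at a Fixed Frequency with Equal Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When messages are spread over a re-targeting window, a platform can revise a user's remaining messages as feedback from other users arrives. Wang, Cao, Zhang and Qi proposed this adaptive content for cascading bandits. We determine its minimax value, up to logarithmic factors, when the frequency is fixed and all clicks earn the same reward. There are $T$ users, $N$ messages, lists of length $2\le M\le N/4$ sent over a window $D$, a feedback delay $\tau\le T$, and a known abandonment probability. Attraction probabilities are at most $p$, where $1/M\le p\le 1$. Policies that fix each list on arrival have minimax regret
$$\tilde\Theta\Big(\sqrt{NT}+\tau+N^{1/3}\min\{D,T\}^{2/3}+\sqrt{N\min\{D,MT\}}\Big).$$
With adaptive content the minimax regret is
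$$\tilde\Theta\Big(\sqrt{NT}+\tau\min\{1,\;p(1+\tau M/D)\}\Big).$$
Both rates are capped at $T$. Adaptive content therefore removes the cost of the window and can divide the cost of the delay by $M$. We also give two examples outside this setting. With unequal rewards, the UCB algorithm of Wang et al. has linear regret on a fixed instance, so their regret theorem is false as stated. With frequency control and unknown abandonment, the delay costs $\Omega(\tau)$ even when $p=1/M$, for $M\ge4$.

## 1 Background

### 1.1 Introduction

A marketing campaign contacts each user several times. Between two messages to one user, the platform hears from many others. It can fix her whole list when she arrives, or it can choose each message when that message is due. We call these policies *static* and *adaptive*.

Wang, Cao, Zhang and Qi [1] introduced a cascading bandit with this timing, together with abandonment, delayed feedback, unequal rewards and frequency control. Adaptive content is one of the features that distinguish their model. They state a regret bound of $C_1(N+M^2)\sqrt{T\log T}+C_2N\tau_{max}$ for an adaptive UCB algorithm, and describe it as optimal in the horizon and the delay. This leaves open whether adaptive content achieves anything that a static policy cannot.

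The question is difficult for three reasons. A user cannot receive a message twice, so the available messages differ between users. Each list position opens at a different time and needs information about different messages, so the delay could be paid many times over. Finally, the platform may not yet know that the user it is contacting has left.

We make four contributions. The first three concern a fixed frequency and equal rewards, and their lower bounds assume $2\le M\le N/4$ and $p\ge1/M$.

1. We give an adaptive algorithm and a lower bound that matches it up to logarithmic factors. For $p=1/M$ and $\tau\le\min\{D,T\}$, the delay costs $\tilde\Theta(\tau/M+\tau^2/D)$.
2. We prove a lower bound for static policies, and match it up to logarithmic factors when the abandonment probability is known.
3. We deduce polynomial separations. With $M=2$, $N=8$, $D=T$ and no delay, the adaptive rate is $\tilde\Theta(\sqrt T)$ and the static rate is $\tilde\Theta(T^{2/3})$.
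4. We construct an instance with two reward values on which the algorithm of [1] has linear regret. We also show that frequency control with unknown abandonment restores the full cost of the delay.

Section 2 states the model and the main theorem. Sections 3 and 4 treat adaptive and static policies. Section 5 gives the two examples, and Section 6 discusses limitations. Complete proofs are in the supplementary material.

### 1.2 Related Work

In the original cascading bandit [2], the whole list is shown at once and feedback is immediate. Vial et al. [3] show that its minimax regret is $\tilde\Theta(\sqrt{NT})$. We use two of their ideas: confidence intervals must adapt to the variance, and hard instances have attraction probabilities of order $1/M$. Liu et al. [4] give related bounds for probabilistically triggered arms, and Cao and Sun [5] study abandonment. In these models users do not overlap in time, so adaptive content plays no role.

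For stochastic multi-armed bandits, Joulani et al. [6] obtain an additive delay cost of order $N\tau$. Lancewicki et al. [7] reduce it to order $\tau$ by successive elimination, and Schlisselberg et al. [8] obtain a dimension-free delay cost for linear bandits. Esposito et al. [9] ask when intermediate observations reduce the cost of delay. In our model every observation is delayed, and the saving comes from revising unfinished lists.

Our algorithms build on successive elimination [10] and on the random ordering of unresolved items in TopRank [11]. The comparison of the $k$-th message sent with the $k$-th best message comes from Lemma 3.3 of [1]. The exponent $2/3$ in our static bound reflects the trade-off known from bandits with paid observations [12]. Ariu et al. [13] study the cost of a no-repetition constraint without cascades. Dimakopoulou and Van Roy [14] argue that concurrent learners need both adaptivity and commitment, and our counterexample is a failure of commitment in their sense.

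## 2 Problem Formulation

There are $N$ messages with unknown attraction probabilities $v_1,\dots,v_N$. Write $v_{(1)}\ge\dots\ge v_{(N)}$ for the sorted values. Until Section 5, every list has length $M\le N$ and every click earns 1. Consecutive messages are $g$ steps apart, where $g\ge1$ is an integer, and the window is $D=Mg$.

User $r\in\{1,\dots,T\}$ has *slots* $(r,k)$ at times $r+(k-1)g$, for *positions* $k=1,\dots,M$. All slots are served, including those after time $T$. In each slot the agent sends a message that this user has not yet received.

A slot is *live* if the user has not left. In a live slot she *examines* the message $i$, and with probability $v_i$ she clicks and leaves. Otherwise she stays with probability $q$ and abandons with probability $1-q$. A message in a slot that is not live has no effect.

The outcome of a live slot at time $t$ can be used from time $t+\tau$ on. Here $\tau\ge1$, and $\tau=1$ means no delay. The agent learns of departures only through these outcomes. Our upper bounds also hold for arbitrary delays of at most $\tau$, because early feedback can be held back. Put $\bar\tau=\min\{\tau,T\}$.

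The payoff of a list $\mathbf S=(S_1,\dots,S_M)$ is
$$U(\mathbf S)=\sum_{k=1}^M v_{S_k}\prod_{j<k}q(1-v_{S_j}).$$
The optimal list contains the $M$ most attractive messages in decreasing order. It reaches position $k$ with probability $\rho_k=\prod_{j<k}q(1-v_{(j)})$, and its payoff is $U^*=\sum_k\rho_kv_{(k)}\le1$. The regret is
$$Reg(T)=TU^*-E[\text{number of clicks}].$$

A *static* policy chooses all messages of user $r$ at time $r$. An *adaptive* policy chooses each message at the time of its slot. Both may randomize and use all available feedback. Let $Reg^{st}$ and $Reg^{ad}$ be the value of $\sup_q\inf_\pi\sup_{\mathbf v\in[0,p]^N}Reg(T)$ over the two classes of policies $\pi$.

**Example 2.1.** Let $M=2$ and $q=1/2$. One message is clearly the best, and the runner-up is unknown. A static policy must choose second messages for the first $g$ users before it observes any second slot. It can guess, or it can learn by putting weaker messages first. An adaptive policy learns the runner-up while it serves the second slots.

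**Theorem 2.2.** *Assume a fixed frequency, equal rewards, $2\le M\le N/4$ and $1/M\le p\le1$. Define*
$$\Psi^{ad}=\min\Big\{T,\ \sqrt{NT}+\bar\tau\min\{1,\ p(1+\tau/g)\}\Big\},$$
$$\Psi^{st}=\min\Big\{T,\ \sqrt{NT}+\tau+N^{1/3}\min\{D,T\}^{2/3}+\sqrt{N\min\{D,MT\}}\Big\}.$$
*There are universal constants $c,C>0$ such that, for all $T$, $g$ and $\tau$,*
$$c\,\Psi^{ad}\le Reg^{ad}\le C\log^2(NT)\,\Psi^{ad},\qquad c\,\Psi^{st}\le Reg^{st}\le C\log^2(NT)\,\Psi^{st}.$$

The theorem combines Theorems 3.4, 3.5, 4.1 and 4.2 below. The table shows three consequences, with logarithmic factors omitted.

| Regime | Static | Adaptive |
|---|---|---|
| $M=2$, $N=8$, $D=T$, $\tau=1$ | $T^{2/3}$ | $\sqrt T$ |
| $D\ge MT$, $T=NM$, $\tau=1$ | $T$ | $T/\sqrt M$ |
| $p=1/M$, $D=T$, $\tau=g$, $T\ge NM^4$ | $\tau$ | $\tau/M$ |

## 3 Learning with Adaptive Content

### 3.1 Learning Algorithm

We estimate $x_i=\sqrt{v_i}$, because on this scale the width of a confidence interval depends only on the sample size. Set
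$$\iota=\lceil4\ln(2NT)\rceil,\qquad \epsilon_\ell=2^{-\ell},\qquad n_\ell=\iota4^\ell.$$

Each message starts at *level* 0 with the interval $[a_i,b_i]=[0,1]$. It reaches level $\ell\ge1$ when the outcomes of its first $n_\ell$ examinations are available. Let $\hat x$ be the square root of the click rate in those examinations. We then intersect $[a_i,b_i]$ with
$$\big[\hat x-\epsilon_\ell,\ \ \epsilon_\ell\lceil\hat x/\epsilon_\ell\rceil+\epsilon_\ell\big],\tag{3.1}$$
and keep the old interval if the intersection is empty. Levels are processed in order. The upper endpoint of a message of level $\ell$ is always a multiple of $\epsilon_\ell$.

Let $\mu_k$ be the $k$-th largest lower endpoint. The *candidates* for position $k$ are
$$C_k=\{i:\ b_i\ge\mu_k\}.$$
This set has at least $k$ members, so it contains a message that the user has not received. It grows with $k$ and shrinks over time.

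---

**Algorithm A:** Elimination with adaptive content

At each time $t$:

1. Update the levels and intervals from the slots at times up to $t-\tau$.
2. For each slot $(r,k)$ due at time $t$, take the members of $C_k$ that user $r$ has not received. Those of lowest level form the *pool*.
3. Send a uniformly random member of the pool.

---

The algorithm does not use $p$, $q$ or $g$.

### 3.2 Regret Analysis

The *level of a slot* $(r,k)$ is the lowest level in $C_k$ at the time of the slot. For fixed $k$ it never decreases over time. A slot is *primary* if the message sent has the level of the slot, and *secondary* otherwise. In a secondary slot the user has already received every candidate of lowest level. The *loss* of sending message $i$ at position $k$ is $\Delta=(v_{(k)}-v_i)_+$.

The rounding in (3.1) groups the messages. The *class* $(\ell,c)$ consists of the messages that currently have level $\ell$ and upper endpoint $c$. Let $\sigma(\ell,c)$ be the first time $t$ at which every message with $b_j\ge c$ has been examined at least $n_{\ell+1}$ times. This count includes all examinations up to and including time $t$, observed or not. If there is no such time, $\sigma(\ell,c)=\infty$.

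Upper endpoints never increase, so the class is empty from time $\sigma(\ell,c)+\tau$ on. We call $[\sigma(\ell,c),\sigma(\ell,c)+\tau)$ its *waiting interval*.

A live slot of level $\ell$ is *early* in either of two cases:

- It is primary and occurs before $\sigma(\ell,c)$, where $(\ell,c)$ is the class of the message sent.
- It is one of the first $n_{\ell+1}$ live secondary slots of level $\ell$ at its position.

All other live slots are *late*. The next three lemmas hold on an event $\mathcal E$ of probability at least $1-1/(NT)$, which is defined in the supplement.

**Lemma 3.1.** *If the lowest level in $C_k$ is $\ell$, then $\mu_k\ge x_{(k)}-3\epsilon_\ell$, and every $i\in C_k$ satisfies $x_i\ge x_{(k)}-6\epsilon_\ell$.*

**Lemma 3.2.** *There are at most $20N\iota4^\ell$ early slots of level $\ell$.*

**Lemma 3.3.** *Every late slot of level $\ell$ occurs in the waiting interval of a class of level $\ell$ that is nonempty at that time. At each position, the late slots of level $\ell$ with positive loss lie in at most seven time intervals of length $\tau$.*

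**Theorem 3.4** (Performance bound for Algorithm A)**.** *Assume a fixed frequency and equal rewards. For all $M\le N$, $q$ and $\mathbf v$, with $p=\max_iv_i$,*
$$Reg(T)\le C\Big(\iota\sqrt{NT}+\iota^2\,\bar\tau\min\{1,\ p(1+\tau/g)\}\Big),$$
*where $C$ is a universal constant.*

**Proof outline:** Early slots cost $\tilde O(\sqrt{NT})$. Suppose that a position opens well away from every waiting interval. Then its first $\bar\tau$ users supply enough early slots to pay for its late ones. At level $\ell$, roughly $\sqrt p\,2^\ell(1+\tau/g)$ positions open near a waiting interval. Each loses roughly $\sqrt p\,2^{-\ell}$ on $O(\bar\tau)$ users, and the powers of two cancel. $\square$

**Theorem 3.5.** *Under the assumptions of Theorem 2.2, $Reg^{ad}\ge c\,\Psi^{ad}$.*

**Proof outline:** A hidden set of slightly better messages gives $\sqrt{NT}$. For the delay term, about $\bar\tau$ users receive their first $\min\{M,1+\tau/g\}$ messages, up to constant factors, before any feedback exists. We choose $q$ so that this is their typical lifetime. $\square$

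## 4 Learning with Static Lists

**Theorem 4.1.** *Under the assumptions of Theorem 2.2, $Reg^{st}\ge c\,\Psi^{st}$.*

**Proof outline:** The first $\bar\tau$ lists are chosen without feedback. Only $O(T+T^2/g)$ slots occur before the last list is fixed, which gives the term $\sqrt{N\min\{D,MT\}}$. The conflict in Example 2.1 gives the term with exponent $2/3$. $\square$

To match this bound, we assemble the outcome of one list from the opening slots of several users. Set $K=\min\{M,\lceil\ln(2T)/(1-q)\rceil\}$, with $K=M$ if $q=1$. For $t=1,2,4,\dots$, *epoch* $t$ consists of users $t,\dots,2t-1$. Put
$$y_t=\begin{cases}\big\lceil\max\{\min\{M,D/t\},\ (t/N)^{1/3}\}\big\rceil,&t<D,\\ 1,&t\ge D,\end{cases}\qquad \kappa_t=\min\{K,y_t\}.$$

---

**Algorithm B:** Elimination with static lists

In epoch $t$:

1. Compute the intervals and the sets $C_k$ from the virtual users of epochs at most $t/4$. To *draw a list*, choose for $k=1,\dots,M$ a uniformly random unused member of $C_k$. These unused members form the pool.
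2. If $t\ge\tau$, create $\lfloor t/y_t\rfloor$ *virtual users*. For each one, draw a list and split its first $K$ messages into $\kappa_t$ consecutive nonempty blocks of size at most $\lceil K/\kappa_t\rceil$.
3. For each block, give a new real user that list with the block moved to the front. The virtual user's outcomes are those of the blocks, read in order up to the first click or abandonment.
4. Give every other user of the epoch a freshly drawn list.

---

**Theorem 4.2** (Performance bound for Algorithm B)**.** *Assume a fixed frequency, equal rewards and known $q$. For all $M\le N$ and $\mathbf v$, Algorithm B has $Reg(T)\le C\iota^2\Psi^{st}$, where $C$ is a universal constant.*

**Proof outline:** After $n$ virtual users, a drawn list loses $\tilde O(\sqrt{N/n})$. Moving the blocks of one virtual user costs $\tilde O(1)$. The choice of $y_t$ balances these costs and makes the feedback arrive in time. $\square$

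## 5 Unequal Rewards and Frequency Control

In the full model of [1], a click on message $i$ earns $R_i$. The agent also chooses a list length $m\le M$ when a user arrives, and her probability of staying is an unknown non-increasing function $q(m)$.

Algorithm 2 of [1] gives each $v_i$ and each $q(m)$ an index. The index is 1 before any observation. After $n$ observations it is the empirical mean plus $\sqrt{2\ln t/n}$, as in Equation (3.1) of [1]. A new user receives the length and the first message of the list that maximizes the payoff under the indices. At each later slot, the algorithm recomputes the best list of her full length and sends its first message that she has not received.

We give this algorithm an exact maximizer, as its pseudocode and analysis require. (The sorting index in Theorem 2.2 of [1] is printed as $vR/(1-v(1-q))$. The exchange argument gives $vR/(1-q(1-v))$.)

**Theorem 5.1.** *Let $M=2$, $D=2g$, $\tau\le g$, $T\ge2$ and $q(1)=q(2)=1$. One message has $v=1$ and $R=1$. The other $N-1$ messages have $v=0$ and $R=2$. With any tie-breaking, and whether or not indices are truncated at 1, Algorithm 2 of [1] satisfies*
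$$Reg(T)\ge\Big(1-\frac D{N-1}\Big)T-(N+1)\lceil200\ln T\rceil-3D.$$

**Proof outline:** The optimistic list tries the least observed worthless message and keeps the sure message for the second slot. When that slot arrives, a different worthless message heads the list, and it is sent instead. $\square$

The instance does not depend on $T$. For $N\ge D+2$ it refutes Theorem 3.4 of [1], even with instance-dependent constants. The step that fails there is the reduction to identical rewards. Moving all probabilities into $(0,1)$ by $T^{-2}$ changes the regret by $O(1)$, so a bound uniform over interior instances fails as well.

The last result shows that the saving in Theorem 3.4 needs a fixed frequency.

**Proposition 5.2.** *Let $4\le M\le N$, and let all messages have known $v_i=1/M$ and $R_i=1$. If the agent chooses $m$ and the function $q$ is unknown, every adaptive policy has worst-case regret at least $\bar\tau/28$.*

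## 6 Conclusion

At a fixed frequency with equal rewards, we determined the minimax regret of static and adaptive policies up to a factor $\log^2(NT)$, for $2\le M\le N/4$ and $p\ge1/M$. A longer window raises the static rate and lowers the adaptive one. With unequal rewards, the re-planning rule of [1] can lose almost all of the payoff.

Our static algorithm needs to know $q$, and we have not settled the logarithmic factors. We also do not determine the value of adaptive content with unequal rewards, frequency control or contexts.

# Supplementary Material

## 1 Notations

- $x_i=\sqrt{v_i}$ and $x_{(k)}=\sqrt{v_{(k)}}$.
- $J$: a user's patience, a random element of $\{1,\dots,M\}$ with $P(J\ge k)=q^{k-1}$.
- $\mathbf S^r$: the list that user $r$ would receive if she never left.
- $\delta_j(\mathbf S)=\sum_{k\le j}(v_{(k)}-v_{S_k})\ge0$: the deficit of the first $j$ messages.
- $\mathrm{kl}(a,b)$: the Kullback–Leibler divergence between Bernoulli distributions.

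Slots are ordered by time, with ties ordered by user. We often use $(1-1/s)^{s-1}\ge1/e$ for integers $s\ge1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 2 Proofs

### 2.1 Regret decompositions

Give user $r$ a patience $J_r$ and a uniform variable $\xi_r\in(0,1)$, all independent. Suppose her messages are $i_1,i_2,\dots$. Declare slot $(r,k)$ live if $k\le J_r$ and $\xi_r\le\prod_{j<k}(1-v_{i_j})$. In a live slot, let her click if $\xi_r>\prod_{j\le k}(1-v_{i_j})$.

Given all earlier messages and outcomes, $\xi_r$ is uniform below the first product. The click therefore has conditional probability $v_{i_k}$, and this construction reproduces the model.

Define $\mathbf S^r$ by running the policy with $\xi_r=0$, $J_r=M$ and all other randomness unchanged. This list is independent of $(\xi_r,J_r)$. The two runs coincide until user $r$ leaves, so $\mathbf S^r$ agrees with her actual messages in all her live slots. Hence, for every policy,
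$$Reg(T)=\sum_rE[U^*-U(\mathbf S^r)].\tag{1}$$

**Lemma S.1.** *Let $\mathbf S$ be any list.*

*(a) $U^*-U(\mathbf S)\le\sum_k\rho_k(v_{(k)}-v_{S_k})_+$.*

*(b) If $s\le M$ is a positive integer and all $v_i\le1/s$, then $U^*-U(\mathbf S)\ge e^{-1}\sum_{j\le s}P(J=j)\,\delta_j(\mathbf S)$.*

**Proof.** (a) In the formula for $U$, replace $v_{S_k}$ by $v_{(k)}$ for $k=1,2,\dots$ in turn. Step $k$ changes the value by $\rho_k(v_{(k)}-v_{S_k})(1-qV)$, where $V\in[0,1]$ is the payoff of $(S_{k+1},\dots,S_M)$.

(b) We have
$$U^*-U(\mathbf S)=\sum_jP(J=j)\Big[\prod_{k\le j}(1-v_{S_k})-\prod_{k\le j}(1-v_{(k)})\Big].$$
Fix $j$ and sort the first $j$ messages, so that $v_{S_k}\le v_{(k)}$ for every $k\le j$. This shows that every bracket is nonnegative. For $j\le s$, replace the factors one at a time. The other factors always have product at least $1/e$, so the bracket is at least $\delta_j(\mathbf S)/e$. $\square$

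Call $(r,k)$ a *core* slot if $k\le J_r$ and $\xi_r\le\prod_{j<k}(1-v_{(j)})$. Messages are not repeated, so every core slot is live. For fixed $k$, the core indicators are independent Bernoulli variables with mean $\rho_k$. The indicator of $(r,k)$ is also independent of $\mathbf S^r$. Equation (1) and Lemma S.1(a) give
$$Reg(T)\le E\sum_{\text{core slots}}\Delta.\tag{2}$$

### 2.2 The event $\mathcal E$

A message is examined at most $T$ times, so fewer than $\iota$ levels occur. The event $\mathcal E$ has three parts.

**(E1)** Every estimate $\hat x$ used in (3.1) satisfies $|\hat x-x_i|\le\epsilon_\ell$.

The successive click outcomes of a message are independent Bernoulli variables. By the Chernoff bound and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, each pair $(i,\ell)$ fails with probability at most $2e^{-n_\ell\epsilon_\ell^2}=2e^{-\iota}$. Under (E1), the interval of a message of level $\ell$ contains $x_i$ and has length at most $3\epsilon_\ell$.

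**(E2)** Fix $i\ne j$. Among the live slots so far whose pool contained both messages, let $X$ count those where $i$ was sent and $Y$ those where $j$ was sent. Then $X\le2Y+3\iota$ always holds.

Whether a slot is live is decided before its message is drawn, and $i$ and $j$ are equally likely in these slots. So $(3/2)^X(1/2)^Y$ is a nonnegative martingale that starts at 1. By Ville's inequality, it ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. Otherwise $X\le(Y\ln2+\iota)/\ln(3/2)\le2Y+3\iota$.

**(E3)** For every position $k$ and every set of $n$ consecutive users, the number $Z$ of their core slots at position $k$ satisfies $n\rho_k/2-\iota\le Z\le2n\rho_k+\iota$.

We have $Ee^{Z}\le e^{2n\rho_k}$ and $Ee^{-Z}\le e^{-n\rho_k/2}$. By Markov's inequality, each side fails with probability at most $e^{-\iota}$.

A union bound gives $P(\mathcal E^c)\le(2NT+N^2+2MT^2)e^{-\iota}\le1/(NT)$.

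### 2.3 The adaptive upper bound

**Proof of Lemma 3.1.** By (E1), $\mu_k\le x_{(k)}$, so the $k$ best messages are candidates. Their intervals have length at most $3\epsilon_\ell$. Hence $\mu_k\ge x_{(k)}-3\epsilon_\ell$. Any candidate $i$ satisfies $x_i\ge b_i-3\epsilon_\ell\ge\mu_k-3\epsilon_\ell$. $\square$

**Proof of Lemma 3.2.** Write $n=n_{\ell+1}$. Fix a message $i$, and consider the early primary slots of level $\ell$ in which $i$ is sent. In all of them $i$ belongs to the same class $(\ell,c)$. Let $t$ be the time of the last one.

Since $t<\sigma(\ell,c)$, some message $j$ has $b_j\ge c$ at time $t$ and fewer than $n$ examinations through time $t$. If $j=i$, there are fewer than $n$ such slots.

Suppose $j\ne i$. In each of these slots $b_j\ge c=b_i$, so $j$ is a candidate. Its level is at most $\ell$, and hence equals $\ell$. There are two possibilities.

- The user has already received $j$. She examined it, because the present slot is live. The slots belong to distinct users, so this happens fewer than $n$ times.
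- The message $j$ is in the pool. By (E2), this happens at most $2n+3\iota$ times.

Since $n\ge4\iota$, message $i$ accounts for at most $4n$ slots. There are also at most $Mn$ early secondary slots of level $\ell$. The total is at most $5Nn=20N\iota4^\ell$. $\square$

**Proof of Lemma 3.3.** Consider a late primary slot at position $k$, whose message $i$ lies in class $(\ell,c)$. The slot occurs no earlier than $\sigma(\ell,c)$, and the class is nonempty. The slot therefore lies in the waiting interval of that class.

If its loss is positive, then $x_i<x_{(k)}$. Lemma 3.1 gives
$$x_{(k)}-3\epsilon_\ell\le\mu_k\le c\le x_i+3\epsilon_\ell<x_{(k)}+3\epsilon_\ell.$$
This range contains six multiples of $\epsilon_\ell$, which accounts for six intervals.

Now consider a late secondary slot of level $\ell$ at position $k$ and time $t$. Let $t_0<t$ be the time of the last early secondary slot with this level and position. Let $j$ be any candidate of level $\ell$ at time $t$. At least one exists.

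The message $j$ was a candidate of level $\ell$ in each of the $n_{\ell+1}$ early secondary slots. Each of those users had therefore examined it, so it had $n_{\ell+1}$ examinations by time $t_0$. As $j$ still has level $\ell$ at time $t$, we get $t<t_0+\tau$. This is the seventh interval.

Finally, let $c$ be the upper endpoint of one such $j$ at time $t$. Every message with upper endpoint at least $c$ is a candidate. It has level $\ell$ or higher, and in both cases it has $n_{\ell+1}$ examinations. Hence $\sigma(\ell,c)\le t$. The class contains $j$, so $t$ lies in its waiting interval. $\square$

**Proof of Theorem 3.4.** Put $\eta=\iota\sqrt{N/T}$. If $\eta>1$, the bound follows from $Reg(T)\le T$. Assume $\eta\le1$. The event $\mathcal E^c$ contributes at most $MT/(NT)\le1$ to (2), so we work on $\mathcal E$.

By Lemma 3.1, sending $i$ in a slot of level $\ell$ at position $k$ has loss
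$$\Delta\le12x_i\epsilon_\ell+36\epsilon_\ell^2\le\eta v_i+72\epsilon_\ell^2/\eta,\tag{3}$$
and also
$$\Delta\le\min\{v_{(k)},\ 12x_{(k)}\epsilon_\ell\}.\tag{4}$$

*Step 1: disturbed positions.* Call position $k$ *$\ell$-disturbed* if one of its first $\bar\tau$ slots lies in the waiting interval of a class that has level at most $\ell$ and is nonempty at some time.

A nonempty class $(\ell',c)$ has $0\le c\le\sqrt p+3\epsilon_{\ell'}$. The number of classes just described is therefore at most
$$Q_\ell=2\sqrt p\,2^\ell+4(\ell+1).$$
Positions open $g$ steps apart, so one waiting interval disturbs at most $1+2\tau/g$ of them. Thus at most $Q_\ell(1+2\tau/g)$ positions are $\ell$-disturbed.

Let $\mathcal L_{k,\ell}$ be the set of late core slots at position $k$ with level $\ell$ and positive loss. Lemma 3.3 and (E3) give
$$|\mathcal L_{k,\ell}|\le14\rho_k\bar\tau+7\iota.$$
If $k$ is $\ell$-disturbed, call the members of $\mathcal L_{k,\ell}$ after the first $7\iota$ *expensive*. Call all other core slots with positive loss *cheap*.

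*Step 2: cheap slots.* Suppose that $k$ is not $\ell$-disturbed and $\mathcal L_{k,\ell}$ is nonempty. By Lemma 3.3, every member of $\mathcal L_{k,\ell}$ comes after the first $\bar\tau$ slots at position $k$. Slot levels do not decrease, so those first slots have level at most $\ell$. By Lemma 3.3 again, the live ones among them are early.

Let $Z_k$ be the number of core slots among these first $\bar\tau$ slots. Summing over all such positions $k$, Lemma 3.2 gives
$$\sum_kZ_k\le\sum_{\ell'\le\ell}20N\iota4^{\ell'}\le27N\iota4^\ell.$$
By (E3), $14\rho_k\bar\tau\le28(Z_k+\iota)$. The number of cheap slots of level $\ell$ is therefore at most
$$20N\iota4^\ell+7M\iota+28(27N\iota4^\ell+M\iota)=O(N\iota4^\ell).$$

Hence the sum of $\epsilon_\ell^2$ over all cheap slots is $O(N\iota^2)$. The expected sum of $v_i$ over all live slots is the expected number of clicks, which is at most $T$. By (3), cheap slots contribute at most
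$$\eta T+O(N\iota^2/\eta)=O(\iota\sqrt{NT}).$$

*Step 3: expensive slots.* Each pair $(k,\ell)$ has at most $14\rho_k\bar\tau$ expensive slots. By (4), their total loss at level $\ell$ is at most $14\bar\tau\sum_k\rho_kv_{(k)}\le14\bar\tau$.

They occur only at disturbed positions, so the same total is also at most
$$14\bar\tau\,(1+2\tau/g)\,Q_\ell\min\{p,12\sqrt p\,\epsilon_\ell\}\le14\bar\tau\,(1+2\tau/g)\,\big(24+4(\ell+1)\big)p.$$
Summing the smaller bound over fewer than $\iota$ levels completes the proof. $\square$

### 2.4 The lower bounds

Put $w=1/(4M)$ and fix $\varepsilon\in(0,1]$. Let $\mathcal Y$ be a set of messages, and let $h$ be an integer with $1\le h\le|\mathcal Y|/4$. Under the *hidden-set prior*, each member of $\mathcal Y$ joins a set $G$ independently with probability $\theta=h/|\mathcal Y|$. Members of $G$ have attraction probability $w(1+\varepsilon)$, and the other members of $\mathcal Y$ have $w$. All these values are at most $1/(2M)\le p$.

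**Lemma S.2.** *Let $A\subseteq\mathcal Y$, with $|A|\le h$, be chosen from the outcomes of a sequential experiment of bounded length. Suppose that the expected number of examinations of $\mathcal Y$, averaged over the prior, is at most $n$. If $n\varepsilon^2\le M|\mathcal Y|/48$, then*
$$E\big[\min\{h,|G|\}-|A\cap G|\big]\ge h/12.$$

**Proof.** The size of $G$ has mean $h$ and variance at most $h$. Hence
$$E\min\{h,|G|\}=h-\tfrac12E\big||G|-h\big|\ge h-\tfrac12\sqrt h\ge h/2.$$

Let $T_i$ be the number of examinations of $i$. The inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ gives $\mathrm{kl}(w,w(1+\varepsilon))\le2w\varepsilon^2$. Condition on the status of all other messages, and apply the chain rule for divergence and Pinsker's inequality. Averaging with Jensen's inequality gives
$$P(i\in A\mid i\in G)\le P(i\in A\mid i\notin G)+\sqrt{w\varepsilon^2E[T_i\mid i\notin G]}.$$

Since $\theta\le1/4$, conditioning on $i\notin G$ multiplies the mean of a nonnegative variable by at most $4/3$. Summing over $i$ and using Cauchy–Schwarz,
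$$E|A\cap G|\le\theta\Big(\tfrac43h+\sqrt{\tfrac43|\mathcal Y|\,nw\varepsilon^2}\Big)\le\frac h3+\frac h{12}.$$
Subtracting this from $h/2$ proves the lemma. $\square$

**Proof of Theorem 3.5.** We prove the two terms separately.

*The term $\sqrt{NT}$.* Take $q=1$ and $h=M$, and let $\mathcal Y$ contain all messages. A list with message set $A$ has
$$\delta_M=w\varepsilon\big(\min\{M,|G|\}-|A\cap G|\big).$$
Suppose that each $\mathbf S^r$ is determined by an experiment with at most $n$ examinations. Choose $\varepsilon^2=\min\{1,MN/(48n)\}$. Equation (1) and Lemmas S.1(b) and S.2 show that the regret, averaged over the prior, is at least
$$\frac{T\varepsilon}{48e}=\Omega\Big(T\min\big\{1,\sqrt{MN/n}\big\}\Big).\tag{5}$$
In the run that defines $\mathbf S^r$, the outcomes of user $r$ are fixed. The other users make at most $MT$ examinations. Taking $n=MT$ gives $\Omega(\min\{T,\sqrt{NT}\})$.

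*The delay term.* Fix an integer $1\le s\le M$, and put $u=\min\{p,1/s\}$ and $q=1-1/s$. Give a uniformly random set of $s$ messages attraction probability $u$, and give the others 0.

Suppose that the first $s$ messages of $\mathbf S^r$ are chosen without feedback. For $j\le s$ we then have $E\delta_j(\mathbf S^r)=uj(1-s/N)\ge\frac34uj$, and $P(J=j)\ge1/(es)$. Lemma S.1(b) gives
$$E[U^*-U(\mathbf S^r)]\ge\frac{3us}{8e^2}\ge\frac{\min\{1,ps\}}{20}.\tag{6}$$

No feedback is available at times up to $\tau$. With $s=\min\{M,1+\lfloor\tau/(2g)\rfloor\}$, inequality (6) therefore applies to every user $r\le\min\{T,\lceil\tau/2\rceil\}$. Since $pM\ge1$, we have $\min\{1,ps\}\ge\frac14\min\{1,p(1+\tau/g)\}$. This gives the delay term.

The larger of the two lower bounds is $\Omega(\Psi^{ad})$. $\square$

**Proof of Theorem 4.1.** Theorem 3.5 gives $\Omega(\min\{T,\sqrt{NT}\})$. Three terms remain.

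*The delay term.* The first $\bar\tau$ lists are chosen without feedback. Inequality (6) with $s=M$ gives regret at least $\bar\tau/20$.

*The term $\sqrt{N\min\{D,MT\}}$.* All lists are fixed by time $T$, and at most $n=T(1+T/g)$ slots occur before then. We have
$$\frac{MT^2}n=\frac{MTg}{g+T}\ge\frac12\min\{D,MT\}.$$
So (5) gives $\Omega\big(\min\{T,\sqrt{N\min\{D,MT\}}\}\big)$.

*The term $N^{1/3}\min\{D,T\}^{2/3}$.* Take $q=1-1/M$. Give $m_0=\lceil M/2\rceil$ known messages attraction probability $1/M$. Put the hidden-set prior on the remaining set $\mathcal Y$, with $h=M-m_0\ge M/3$. Then $|\mathcal Y|\ge3N/4\ge4h$.

Let $s_0=\lceil m_0/2\rceil$ and $T_0=\min\{T,s_0g\}$, so that $T_0\ge\frac14\min\{D,T\}$. If $T_0<N$, then
$$\min\{T,N^{1/3}T_0^{2/3}\}\le\min\{T,N\}\le\min\{T,\sqrt{NT}\},$$
and this term is already covered. Otherwise set $\varepsilon=(N/T_0)^{1/3}$.

The first $T_0$ lists depend only on outcomes in the first $s_0$ positions of the first $T_0$ users. Let $n$ be the expected number of messages of $\mathcal Y$ placed in those slots, averaged over the prior.

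Suppose first that $n\varepsilon^2>M|\mathcal Y|/48$. A list with $y$ messages of $\mathcal Y$ in its first $s_0$ positions has $\delta_j\ge y/(2M)$ for $s_0\le j\le m_0$. There are at least $M/4$ such values of $j$, and each has $P(J=j)\ge1/(eM)$. By Lemma S.1(b), the list loses at least $y/(8e^2M)$. The regret is then at least
$$\frac n{8e^2M}=\Omega(N/\varepsilon^2)=\Omega(N^{1/3}T_0^{2/3}).$$

Suppose instead that $n\varepsilon^2\le M|\mathcal Y|/48$. Every list contains at least $h$ messages of $\mathcal Y$. Let $A$ consist of the first $h$ of them. The other $m_0$ messages in the list have attraction probability at most $1/M$, so
$$\delta_M\ge w\varepsilon\big(\min\{h,|G|\}-|A\cap G|\big).$$
For each of the first $T_0$ users, Lemma S.2 gives $E\delta_M\ge\varepsilon/144$. Also $P(J=M)\ge1/e$. By Lemma S.1(b), the regret is $\Omega(T_0\varepsilon)=\Omega(N^{1/3}T_0^{2/3})$.

The largest of the four lower bounds is $\Omega(\Psi^{st})$. $\square$

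### 2.5 The static upper bound

**Proof of Theorem 4.2.**

*Step 1: the feedback arrives in time.* We claim that $(\lceil K/\kappa_t\rceil-1)g\le t$. This is clear if $t\ge D$ or $\kappa_t=K$. Otherwise $\kappa_t=y_t<M$, which forces $y_t\ge D/t$, and so $Kg/\kappa_t\le t$.

Virtual users are created only when $t\ge\tau$. The outcomes of those in epoch $t$ are therefore available by time $2t+t+\tau\le4t$, as the algorithm requires.

The blocks are examined by independent real users. A virtual user thus has exactly the law of a user who receives the first $K$ messages of the drawn list. Order the virtual slots by user and then by position. Section 2.2 applies to this virtual process, and we work on its event $\mathcal E$. The complement contributes at most 1 to the regret.

*Step 2: the loss of a drawn list.* Suppose that the intervals come from the first $n\ge1$ virtual users. Fix $k\le K$ and put $P_k=\sum_{k'=k}^K\rho_{k'}$. Let $j$ be a member of $C_k$ of lowest level $\ell$. Its number $T_j$ of examinations by these users is less than $n_{\ell+1}$.

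The message $j$ was a candidate at every position $k'\ge k$ in all earlier draws. Whenever a message $i\ne j$ was drawn in a live slot at such a position, either $j$ was in the pool or that virtual user had already examined $j$. By (E2), each message fills at most $3T_j+3\iota$ of these slots.

By (E3), there are at least $nP_k/2-N\iota$ such slots. Hence
$$nP_k\le6NT_j+8N\iota\le32N\iota4^\ell.\tag{7}$$

Let $k_1$ be the last position with $\rho_{k_1}\ge1/T$. The definition of $K$ ensures $k_1\le K$. Later positions satisfy $\sum_{k>k_1}\rho_kv_{(k)}\le1/T$. For $k<k_1$ we have $\rho_k/P_k\le\ln(P_k/P_{k+1})$, so
$$\sum_{k\le k_1}\rho_k/P_k\le1+\ln(MT)\le\iota.$$
Lemma S.1(a), inequalities (4) and (7), and Cauchy–Schwarz show that every drawn list satisfies
$$U^*-U(\mathbf S)\le\frac1T+12\sqrt{\frac{32N\iota}n}\sum_{k\le k_1}\frac{\rho_kx_{(k)}}{\sqrt{P_k}}\le\frac1T+68\,\iota\sqrt{N/n}.\tag{8}$$

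*Step 3: the cost of moving blocks.* Move a block of $B$ messages to the front of $\mathbf S$, and call the result $\mathbf S'$. The first $j$ messages of $\mathbf S$ lie among the first $\min\{M,j+B\}$ messages of $\mathbf S'$. Patience is a truncated geometric variable, so $U(\mathbf S')\ge q^BU(\mathbf S)$.

The loss is thus at most $B(1-q)$. Over all blocks of one virtual user it is at most $K(1-q)\le\iota$. No block moves when $t\ge D$. An epoch $t<D$ therefore pays at most $\iota t/y_t\le\iota N^{1/3}t^{2/3}$.

*Step 4: summation.* The epochs with index below $4\tau$ contain fewer than $8\tau$ users. For $t\ge\tau$, epoch $4t$ uses at least $\lfloor t/y_t\rfloor$ virtual users. By (8), its drawn lists lose $O(\iota\sqrt{Nty_t})$ in total. This bound is trivial when $t<y_t$.

By the definition of $y_t$,
$$\sqrt{Nty_t}\le\sqrt{Nt}+\sqrt{N\min\{D,Mt\}}+N^{1/3}\min\{D,t\}^{2/3}.$$
There are at most $\iota$ epochs. Adding their costs and using $Reg(T)\le T$ proves the theorem. $\square$

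### 2.6 The two examples

**Proof of Theorem 5.1.** Call the message with $v=1$ message 0, and call the others *decoys*. The optimal payoff is 1, and only message 0 is ever clicked. It suffices to bound the number of users who click.

Write $u_0\ge1$ for the index of message 0, $u_z$ for the index of a decoy $z$, and $\bar q\ge1$ for the index of $q(2)$. Under these indices, a list that begins with message 0 has value at most $u_0$. The list $(z,0)$ has value
$$2u_z+\bar q(1-u_z)u_0=\bar qu_0+(2-\bar qu_0)u_z.\tag{9}$$

Put $n_*=\lceil200\ln T\rceil$. Up to time $T$, an index with at least $n_*$ observations exceeds its empirical mean by at most $0.1$. Set aside the last $g$ users, and order the remaining clicking users by arrival.

*Step 1: the indices $u_0$ and $\bar q$.* Consider a clicking user after the first $n_*+2g$. At least $n_*$ clicking users arrived $2g$ or more steps before her. Their clicks are observed when she arrives, so $u_0\le1.1$ from then on.

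Her first message is not message 0. To see this, take any decoy $z$. If $u_z>1$, the list $(z)$ has value greater than $u_0$. If $0<u_z\le1$, then (9) is at least $2u_z+(1-u_z)u_0>u_0$. She therefore receives two messages, a decoy followed by message 0, and she provides an observation of $q(2)$.

It follows that both $u_0\le1.1$ and $\bar q\le1.1$ from the arrival of any clicking user after the first $2(n_*+2g)$. In that case (9) exceeds $u_0$ and increases strictly with $u_z$.

Set aside these first $2(n_*+2g)$ clicking users. Also set aside the at most $(N-1)n_*$ users whose first message is among the first $n_*$ transmissions of a decoy.

*Step 2: each remaining click raises the minimum count.* Let $\nu(t)$ be the smallest number of observations of a decoy at time $t$. Consider a remaining clicking user $r$, whose first message is the decoy $z$.

At time $r+g$ she receives message 0. The best list of length two does not begin with message 0, so it must be $(z,0)$. Hence $z$ has the largest index among the decoys. It has at least $n_*$ observations, so this index is at most $0.1$. Thus every decoy has been observed, and $z$ has exactly $\nu(r+g)\ge n_*$ observations.

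Suppose that $\nu(r)=\nu(r+g)$. Then every decoy had index at most $0.1$ at time $r$, and a list of two decoys had value at most $0.42<u_0$. The list chosen at time $r$ was therefore $(z,0)$, and $z$ had $\nu(r)$ observations then. But the outcome of her first slot arrives by time $r+g$ and raises this count. This is a contradiction, so $\nu(r+g)\ge\nu(r)+1$.

*Step 3: counting.* At most $2T$ messages are sent, so $\nu(T)\le2T/(N-1)$. The number of remaining clicking users is at most
$$\sum_{r\le T-g}\big(\nu(r+g)-\nu(r)\big)\le g\,\nu(T)\le\frac{DT}{N-1}.$$
We set aside at most $(N+1)n_*+5g\le(N+1)n_*+3D$ users. Subtracting both counts from $T$ proves the theorem. $\square$

**Proof of Proposition 5.2.** Let $h=\lfloor M/2\rfloor$. In the first instance, $q(m)=1$ for all $m$. In the second, $q(m)=1$ for $m\le h$ and $q(m)=0$ for $m>h$. Without abandonment, each position adds at least $1/(eM)$ to the payoff.

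A length $m\le h$ loses at least $(M-h)/(eM)\ge1/(2e)$ in the first instance. A length $m>h$ loses at least $(h-1)/(eM)\ge1/(5e)$ in the second.

The first $\bar\tau$ lengths are chosen without feedback, so they have the same distribution in both instances. The average of the two regrets is at least $\bar\tau/(10e)\ge\bar\tau/28$. $\square$
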